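# THE EXACT DEPTH OF NESTING FOR SENSITIVE DISCOUNT OPTIMALITY VIA A BLACK-BOX AVERAGE REWARD SOLVER IN ERGODIC MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Avrachenkov and Altman compute an $n$-discount optimal policy of a completely ergodic Markov decision process with $N$ states from $\min\{n+2,N\}$ nested linear programs. Each is an average reward problem with the original transition law. We study all methods that reach the transition law only through a solver for such problems, which returns optimal solutions and tight constraints.

We show that $\min\{n+2,N-1\}$ calls to the solver suffice. If the number of calls is bounded by a function of $N$, the same number of consecutive rounds is necessary, even with parallel calls and randomization. For models with at most $m$ actions per state and a specified common denominator polynomial in $N$ and $m$, we show that $\Theta(\min\{n+2,N,\lceil m/K\rceil\})$ rounds of $K$ calls are necessary and sufficient ($N\ge6$, $m\ge8$). Finally, Blackwell optimality is P-hard on a class of models in which every call can be answered in NC.

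**Key Words:** Markov decision processes, Blackwell optimality, nested linear programs, oracle complexity, lower bounds.

## 1. INTRODUCTION

Consider a Markov decision process (MDP) with states $S=\{0,\dots,N-1\}$, $N\ge2$, finite action sets $A(i)$, rewards $r_{ia}$ and transition probabilities $p_{iaj}$. A stationary policy $f$ has a transition matrix $P(f)$, a reward vector $r(f)$ and a discounted value

$$v^\lambda(f)=(I-\lambda P(f))^{-1}r(f),\qquad 0<\lambda<1.$$

**Definition 1.1** *A policy $f$ is $n$-discount optimal, $n\ge-1$, if for every stationary policy $\pi$ and every state $i$*

$$\liminf_{\lambda\uparrow1}\,(1-\lambda)^{-n}\,[v_i^\lambda(f)-v_i^\lambda(\pi)]\ge0 .$$

**Definition 1.2** *A policy is Blackwell optimal if it maximizes $v^\lambda$ for all $\lambda$ close enough to one.*

These criteria come from Blackwell [3] and Veinott [17]. The orders $-1$ and $0$ are average optimality and bias optimality. A deterministic Blackwell optimal policy exists, and it is $n$-discount optimal for every $n$. Conversely, $(N-2)$-discount optimality implies Blackwell optimality [16, 18].

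Denardo [5] and Kallenberg [10] obtained bias optimal policies from nested linear programs. Avrachenkov and Altman [2] carried the method to all orders for ergodic models. O'Sullivan and Veinott [14] gave a polynomial-time method for general models, which again treats the orders one after another. Other methods use a discounted program, with a discount factor that is either symbolic [9] or very close to one [7]. The sharpest bounds on that factor are in [1, 6], where it is also shown that a lower order suffices in deterministic models with small integer rewards.

The method of [2] has a special feature. It never alters the transition law, and it does not even need to read it. It only deletes actions, changes rewards and calls an average reward solver. One may therefore ask whether a better choice of rewards, or many calls made at once, would shorten the nesting. For instance, lexicographic objectives can often be merged into one objective with rapidly decreasing weights. Examples in which a high order is needed for Blackwell optimality do not settle this question, since they do not show that each order costs a call. We know of no earlier lower bound for it.

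We work under the hypothesis of [2].

**Assumption 1.1** *The model is completely ergodic: $P(\pi)$ is irreducible for every stationary policy $\pi$.*

Our main result is that, in the black-box setting of Section 2, the necessary and sufficient depth is

$$R_n:=\min\{n+2,\;N-1\},$$

unless the number of calls is allowed to grow with the number of actions. To save a single round, a deterministic method must in the worst case make almost as many calls as suffice to reconstruct the whole model. These bounds concern calls to the solver. They are not bounds on running time, and they do not apply to programs with another constraint matrix, such as those of [7, 9].

The proofs draw on three general ideas: resisting oracles in parallel optimization [12], pointer chasing [11, 13], and the encoding of circuits by MDPs [15]. The obstacle here is that a single call optimizes over the whole model, with exact arithmetic and arbitrary rewards.

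Section 2 recalls the nested programs and defines the methods under study. Section 3 gives the upper bounds and Section 4 the matching lower bound. Section 5 treats models of polynomial size. Section 6 gives a conditional bound for methods that may read the transition law.

## 2. THE NESTED PROGRAMS AND THE SOLVER

A *call* consists of nonempty ordered sets $B(i)\subseteq A(i)$ and arbitrary real rewards $q_{ia}$. It refers to the linear program

$$\min g\quad\text{s.t.}\quad g+h_i-\sum_jp_{iaj}h_j\ge q_{ia},\qquad i\in S,\ a\in B(i),$$

and to its dual. Under Assumption 1.1 there is exactly one optimal solution with $h_0=0$. It is the unique solution with $h_0=0$ of

$$g+h_i=\max_{a\in B(i)}\Big\{q_{ia}+\sum_jp_{iaj}h_j\Big\},\qquad i\in S; \tag{1}$$

see [10, 16]. The maximizing actions are called *tight*, and the first tight action in each state is called *reported*. The stationary state-action distribution $x$ of the reported policy is a basic optimal solution of the dual. The *answer* to the call consists of $(g,h)$, $x$ and the sets of all tight actions.

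**Definition 2.1** *A scheme is given $S$, the sets $A(i)$ and the rewards $r$, but not $p$. It works in rounds. In each round it makes finitely many calls, chosen from the answers of earlier rounds. At the end it outputs a deterministic stationary policy, and it succeeds if this policy is $n$-discount optimal. Its own computations are unrestricted. A randomized scheme may also use a random seed, in a measurable way.*

Bounds on the numbers of rounds and calls are understood to hold in every run.

The algorithm of [2] is a scheme with one call per round. Put $A_{-1}=A$ and $q^{(-1)}=r$. The call $(A_k,q^{(k)})$ returns a vector $h^{(k)}$ and tight sets $A_{k+1}(i)$, and the next reward is $q^{(k+1)}_{ia}=-h_i^{(k)}$.

**Theorem 2.1** ([2], Sections 2–4) *A deterministic policy $f$ is $n$-discount optimal if and only if $f(i)\in A_{n+1}(i)$ for all $i$. These sets are obtained after $n+2$ calls.*

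We shall use the identity, valid for every vector $v$,

$$v^\lambda(f)-v=(I-\lambda P(f))^{-1}[\,r(f)+\lambda P(f)v-v\,]. \tag{2}$$

By irreducibility, all entries of $(1-\lambda)(I-\lambda P(f))^{-1}$ have positive limits as $\lambda\uparrow1$. Fix a deterministic Blackwell optimal policy $f_*$ and put

$$\Delta_{ia}(\lambda)=r_{ia}+\lambda\sum_jp_{iaj}v_j^\lambda(f_*)-v_i^\lambda(f_*).$$

The next lemma is a standard use of Veinott's comparison argument [18].

**Lemma 2.1** *A deterministic policy $f$ is $n$-discount optimal if and only if $\Delta_{if(i)}(\lambda)=O((1-\lambda)^{n+2})$ for all $i$.*

PROOF: The policy is $n$-discount optimal exactly when $v^\lambda(f)-v^\lambda(f_*)=o((1-\lambda)^n)$. All $\Delta_{ia}$ are nonpositive near $\lambda=1$. Hence, by (2), this condition means $\Delta_{if(i)}=o((1-\lambda)^{n+1})$ for all $i$. The claim follows because these functions are rational. □

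Our examples are described by linear forms. To each pair $(i,a)$ attach a form $b_{ia}(w)=\sum_{j=1}^{N-1}b_{iaj}w_j$ whose norm $\sum_j|b_{iaj}|$ is at most $1/(2N)$. Set

$$p_{iaj}=\frac1N+b_{iaj}\quad(j\ge1),\qquad p_{ia0}=\frac1N-\sum_{j\ge1}b_{iaj}. \tag{3}$$

All these probabilities are at least $1/(2N)$, so Assumption 1.1 holds. If $\bar v$ is the mean of the entries of $v$ and $w_j=v_j-v_0$, then

$$\sum_jp_{iaj}v_j=\bar v+b_{ia}(w). \tag{4}$$

Since $h_0=0$, we regard $h$ as a vector in $\mathbb R^{N-1}$. At a state with one action we write $q_i$ for the reward in a call.

## 3. THE UPPER BOUNDS

The last program of [2] can be replaced by a comparison of immediate rewards.

**Theorem 3.1** *A deterministic policy is Blackwell optimal if and only if, in each state $i$, it chooses an action that maximizes $r_{ia}$ over $A_{N-2}(i)$. Consequently, $R_n$ calls suffice to find an $n$-discount optimal policy.*

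PROOF: Let $\hat P$ be the map induced by $P(f_*)$ on the quotient of $\mathbb R^N$ by the constant vectors, and let $\hat r$ be the class of $r(f_*)$. The polynomial $D(\lambda)=\det(I-\lambda\hat P)$ has degree at most $N-1$, equals one at zero, and is positive on $[0,1)$.

The row vector $d=p_{ia\cdot}-p_{if_*(i)\cdot}$ sums to zero, so it acts on the quotient. We have

$$\Delta_{ia}(\lambda)=r_{ia}-r_{if_*(i)}+\lambda\,d\,(I-\lambda\hat P)^{-1}\hat r .$$

By Cramer's rule, $D\Delta_{ia}$ is a polynomial of degree at most $N-1$. (For this degree bound see also [1, Theorem 3.7].)

If $a\in A_{N-2}(i)$, then Theorem 2.1 and Lemma 2.1 show that this polynomial is divisible by $(1-\lambda)^{N-1}$. Evaluation at zero gives

$$D(\lambda)\Delta_{ia}(\lambda)=(r_{ia}-r_{if_*(i)})(1-\lambda)^{N-1}.$$

Since $\Delta_{ia}\le0$ near one, the action $f_*(i)\in A_{N-2}(i)$ maximizes the immediate reward in that set. As $f_*$ was arbitrary, the condition is necessary. Every other maximizer has $\Delta_{ia}\equiv0$, so (2) shows that it is sufficient. Finally, $A_{N-2}$ is known after $N-1$ calls. □

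Nesting can be avoided altogether by reconstructing the model.

**Proposition 3.1** *Let $M=\sum_i|A(i)|$.*

*(i) One round of $M-1$ calls determines $p$.*

*(ii) If $|A(i)|\le m$ for all $i$ and the probabilities have a known common denominator, one round of $m$ calls determines $p$.*

PROOF: Truncate the model to a single policy $f$. The map $q\mapsto(g,h)$ is then the inverse of the linear map $(g,h)\mapsto g\mathbf 1+(I-P(f))h$, so it determines $P(f)$.

(i) This map sends $\mathbf 1$ to $(1,0)$, so $N-1$ calls determine it. For each of the other $M-N$ actions, make a call with $f$ changed to that action in one state. The stationarity equations for the returned distribution determine the one unknown row.

(ii) There are finitely many candidates for $P(f)$. An integer vector $q$ outside finitely many proper subspaces distinguishes their maps, so one call determines $P(f)$. All actions are covered by $m$ policies. □

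## 4. THE EXACT LOWER BOUND

Let $\mathcal F(N,m)$ be the following family of models of type (3). Each state $i\ge1$ has one action, with reward $1$ and form $t_iw_i$, where $t_i=i/(2N^2)$. State $0$ has $m$ actions, with reward $0$ and arbitrary forms $b_1,\dots,b_m$ of norm at most $1/(2N)$. We identify a policy with its action in state $0$.

**Theorem 4.1** *Let $N\ge2$ and $n\ge-1$.*

*(i) A deterministic scheme with fewer than $R_n$ rounds and at most $m-2$ calls fails on some model in $\mathcal F(N,m)$.*

*(ii) Let $W\ge8$ and $m\ge W^{2N}$. A randomized scheme with fewer than $R_n$ rounds and at most $Q$ calls has success probability at most $2N(Q+1)/W$ on some model in $\mathcal F(N,m)$.*

*(iii) A deterministic scheme with fewer than $R_n$ calls fails on some model in $\mathcal F(N,N)$, even if each answer also contains the slacks of all primal constraints.*

In this family $M=m+N-1$. Thus a deterministic scheme needs at least $M-N$ calls to save one round, while $M-1$ calls reveal everything in a single round.

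We begin with two lemmas. Let $\tilde v^\lambda$ be the value of the chain that has the zero form in state $0$. By (4), the differences $w^\lambda_i=\tilde v^\lambda_i-\tilde v^\lambda_0$ are

$$w_i^\lambda=\frac1{1-\lambda t_i}=\sum_{k\ge0}(1-\lambda)^kz_k(i),\qquad z_k(i)=\frac{(-t_i)^k}{(1-t_i)^{k+1}}.$$

The vectors $z_0,\dots,z_{N-2}$ form a basis of $\mathbb R^{N-1}$, by the Vandermonde determinant. Let $\zeta_0,\dots,\zeta_{N-2}$ be the dual basis, and put $V_k=\operatorname{span}(z_0,\dots,z_{k-1})$, with $V_0=\{0\}$. A form $b$ is *positive of level $k$* if it vanishes on $V_k$ and $b(z_k)>0$. It is *negative of level $k$* if $-b$ is positive of level $k$.

**Lemma 4.1** *If some action has a positive form of level $k\le n+1$, then no action with a zero or negative form is $n$-discount optimal.*

PROOF: Apply (2) to the policy $a$, with $v=\tilde v^\lambda$. The bracket equals $\lambda b_a(w^\lambda)$ in state $0$ and vanishes elsewhere. Near $\lambda=1$, a zero or negative form therefore gives $v^\lambda(a)\le\tilde v^\lambda$. A positive form of level $k$ gives $v^\lambda(a)\ge\tilde v^\lambda+c(1-\lambda)^{k-1}\mathbf 1$ with $c>0$. It remains to note that $k-1\le n$. □

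Now consider a call, and put $\gamma=g-\bar h$. Equation (1) gives $h_i=(q_i-\gamma)/(1-t_i)$ for $i\ge1$. Hence $\gamma$ determines $(g,h)$. The slack of action $a$ in state $0$ is

$$\gamma-q_{0a}-b_a(h). \tag{5}$$

After substitution of $h$, this is a strictly increasing affine function of $\gamma$. Its root $\gamma_a$ depends continuously on $b_a$ and does not depend on the other forms. The solution of the call is $\gamma=\max_{a\in B(0)}\gamma_a$, and the tight actions are those attaining the maximum.

Let $U$ be a set of actions with zero forms. A call is *$k$-stable for $U$* if its reported action is outside $U$ and, in addition, either $h\in V_k$ or no action of $U$ is tight.

**Lemma 4.2** *For a call that is $k$-stable for $U$, there is $\eta>0$ such that its answer is unchanged when the actions of $U$ receive any forms of norm less than $\eta$ that vanish on $V_k$.*

PROOF: Keep $(g,h)$ fixed. If $h\in V_k$, no slack (5) changes. Otherwise the slacks of $U\cap B(0)$ are positive, and they stay positive for small $\eta$. So (1) still holds, with the same tight sets. The reported action keeps its form, so $x$ is unchanged. □

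PROOF OF THEOREM 4.1: Put $R=R_n-1$, so that $R\le n+1$ and $R\le N-2$. Number the rounds $0,\dots,R-1$.

*Part (i).* We construct the model while the scheme runs. We keep a set $U$ of undecided actions, whose forms are provisionally zero. Initially $U$ contains all $m$ actions. Before round $k$ we require the following invariant: for some $\eta\in(0,1/(2N)]$, all past answers remain correct whenever $U$ receives forms of norm less than $\eta$ that vanish on $V_k$.

In round $k$, before giving any answers, repeat the following step as long as possible. Take a call of this round for which, in the current model, $h\notin V_{k+1}$ and some $a\in U$ is tight. Choose a form $b_a$ of norm less than $\eta$ with

$$b_a|_{V_k}=0,\qquad b_a(z_k)<0,\qquad b_a(h)>0,$$

and remove $a$ from $U$. Such a form exists because $z_k$ and $h$ are independent modulo $V_k$. By (5), $\gamma_a$ now exceeds the previous solution of this call. Therefore no action of $U$ is tight in this call for the rest of the round.

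When no such step is possible, remove from $U$ every action reported in a call of this round, and fix its form at zero. Then give the answers of the current model. Each call has removed at most one action, and each is $(k+1)$-stable for the remaining set $U$. Lemma 4.2 restores the invariant with a smaller $\eta$.

At the end, $|U|\ge2$. Choose an action of $U$ different from the output, and give it a small positive multiple of $\zeta_R$. Leave the other forms in $U$ equal to zero. All answers remain correct, and the output has a zero or negative form. By Lemma 4.1 the scheme fails.

*Part (ii).* We construct a random model that is independent of the seed. Independently for each action $a$, draw a rank $\ell(a)\in\{0,\dots,2R+1\}$ with $\Pr\{\ell(a)\ge j\}=W^{-j}$, and independent fair signs $\xi_{aj}$. Put

$$b_a=\begin{cases}\varepsilon_k\big(-\tau_k\zeta_k+\sum_{j>k}\xi_{aj}\zeta_j\big),&\ell(a)=2k<2R,\\ \varepsilon_R\,\zeta_R,&\ell(a)=2R+1,\\ 0,&\text{otherwise.}\end{cases}$$

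The small positive constants $\varepsilon_k,\tau_k$ are chosen below. Call this model $\mathcal M$.

For $0\le k\le R$, let $U_k=\{a:\ell(a)\ge2k\}$, and obtain $\mathcal M_k$ from $\mathcal M$ by replacing the forms of $U_k$ with zero. Let $\mathcal G_k$ be the $\sigma$-field generated by the seed, the set $U_k$, and the ranks and signs outside $U_k$. Given $\mathcal G_k$, the actions of $U_k$ are independent, have fair signs, and have rank at least $2k+j$ with probability $W^{-j}$. For $k<R$, let $C_k$ be the calls made in round $k$ when the scheme runs on $\mathcal M_k$. They are $\mathcal G_k$-measurable and depend only on constants of index less than $k$.

*Claim. Fix the constants of index less than $k$. For all sufficiently small $\varepsilon_k,\tau_k$, with probability at least $1-2Q/W$ every call in $C_k$ is $(k+1)$-stable for $U_{k+1}$ in $\mathcal M_{k+1}$.*

Condition on $\mathcal G_k$ and take a call in $C_k$. Let $(\gamma,h)$ be its solution in $\mathcal M_k$, and let $T$ be the set of its tight actions in $U_k$. We define an exceptional event in each of two cases.

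(a) Suppose $h\notin V_{k+1}$. Call $a\in T$ a *blocker* if $\ell(a)=2k$ and $\sum_{j>k}\xi_{aj}\zeta_j(h)>0$. This sum is symmetric and has a nonzero coefficient, so it is positive with probability at least $1/4$. Thus each $a\in T$ is a blocker with probability at least $1/8$. The exceptional event is that $T$ meets $U_{k+1}$ but contains no blocker. Its probability is at most

$$|T|\,W^{-2}(7/8)^{|T|-1}\le8W^{-2}\le1/W .$$

(b) Suppose $h\in V_{k+1}$. The exceptional event is that $T$ contains actions of rank at least $2k+1$, and the first of them lies in $U_{k+1}$. Its probability is at most $1/W$.

These events do not depend on $\varepsilon_k,\tau_k$. Fix a nonexceptional outcome and let $\varepsilon_k,\tau_k$ be small. By continuity of the roots $\gamma_a$, every action tight in $\mathcal M_{k+1}$ is tight in $\mathcal M_k$. If no action of $U_{k+1}$ is tight in $\mathcal M_{k+1}$, the call is stable.

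Otherwise such an action lies in $T$. Its root has not changed, so the solution is still $(\gamma,h)$. In case (a) there is then a blocker. It has $b_a(h)>0$ for small $\tau_k$, so its slack is negative, which is impossible. In case (b), all actions of $T$ of rank at least $2k+1$ remain tight. The first of them is outside $U_{k+1}$ and precedes every tight action of $U_{k+1}$. Hence the reported action is outside $U_{k+1}$, and the call is stable.

Thus, outside an event of probability at most $Q/W$, all calls in $C_k$ are stable once $\varepsilon_k,\tau_k$ are below a positive random threshold. The Claim follows by continuity of probability.

Choose the constants in increasing order of $k$. After choosing $\varepsilon_k,\tau_k$ as in the Claim, take a constant $\eta_k>0$ that, with probability at least $1-1/W$, serves in Lemma 4.2 for all stable calls of $C_k$. Require all forms of later index to have norm less than $\eta_k$. These forms vanish on $V_{k+1}$.

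Except with probability $R(2Q+1)/W$, it follows that for every $k$ the calls $C_k$ have the same answers in $\mathcal M_{k+1},\dots,\mathcal M_R,\mathcal M$. Induction on $k$ then shows that the runs on $\mathcal M_k,\dots,\mathcal M_R,\mathcal M$ agree before round $k$. In particular, the outputs on $\mathcal M_R$ and $\mathcal M$ agree.

The output on $\mathcal M_R$ is $\mathcal G_R$-measurable, so it has rank $2R+1$ with probability at most $1/W$. On the other hand, the probability that no action has this rank is at most $\exp(-mW^{-2R-1})\le1/W$. By Lemma 4.1, the probability of success on $\mathcal M$ is at most

$$\frac{R(2Q+1)+2}{W}\le\frac{2N(Q+1)}{W}.$$

The same bound therefore holds for some realization of $\mathcal M$.

*Part (iii).* Run the scheme with all forms zero. It receives at most $R$ vectors $h$, whereas $\dim V_{R+1}=R+1$. Hence some form $b$ vanishes on all these vectors but not on $V_{R+1}$. After rescaling, $b$ has norm at most $1/(2N)$ and is positive of level at most $R$.

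Since $N\ge R+2$, some action was neither reported nor output. Give it the form $b$. No answer and no slack changes, and by Lemma 4.1 the scheme fails. □

## 5. THE MODELS OF POLYNOMIAL SIZE

Theorem 4.1 places no bound on the precision of the probabilities, and its part (ii) uses exponentially many actions. We now remove both features, at the price of five states per round.

**Theorem 5.1** *Let $L$ and $m\ge2$ be integers with $1\le L\le\min\{n+2,(N-1)/5\}$. There is a finite family of models with $N$ states, at most $m$ actions per state, rewards in $\{0,1\}$, and transition probabilities that are multiples of $1/(648N^2m^8)$ and at least $1/(2N)$, with the following property. On a uniformly chosen member, every randomized scheme with $R<L$ rounds and at most $Q$ calls succeeds with probability at most*

$$\frac2m+\frac{96\,QL}{(L-R)\,m}.$$

We first explain the device behind the construction. From now on, state $0$ has a single action, with zero form and zero reward. By (4), the discounted optimality equation and equation (1) become

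$$w_i=\max_{a\in A(i)}\{r_{ia}+\lambda b_{ia}(w)\}, \tag{6}$$

$$h_i=\max_{a\in B(i)}\{q_{ia}-q_0+b_{ia}(h)\},\qquad g=q_0+\bar h. \tag{7}$$

Here $w_i$ is the optimal discounted value in state $i$ minus that in state $0$.

A *delay state* for a form $Y$ is a state $d$ with one action, zero reward and form $\varepsilon Y$. Its *output* is the form $Y^+(w)=\varepsilon Y(w)-w_d$. At the solutions of (6) and (7) respectively,

$$Y^+(w)=\varepsilon(1-\lambda)Y(w),\qquad Y^+(h)=q_0-q_d. \tag{8}$$

So the output transmits $Y$ in every discounted problem. In a call, however, its value is fixed by the rewards of the call and carries no information about $Y$.

PROOF OF THEOREM 5.1: *Step 1: the models.* Write $[m]=\{1,\dots,m\}$. For $0\le k<L$, *table $k$* consists of a permutation $\sigma_k$ of $[m]$ and a map $\nu_k:[m]\to\{0,\dots,m-1\}$. All these are chosen independently and uniformly. Put

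$$\theta_0=1,\qquad\theta_{k+1}=\sigma_k(\theta_k),\qquad\delta=\frac1{2m^2},\qquad\varepsilon=\frac1{18Nm^3}.$$

State $1$ has one action, with reward $1$ and zero form. All other rewards are zero. Let $X_0(w)=Z_0(w)=w_1$. Given the forms $X_k$ and $Z_k$, introduce a state $c_k$ with the single form $\varepsilon Z_k$. Introduce also states $u_k,u_k'$ with actions $a\in[m]$ and forms

$$b_{u_ka}=\varepsilon\big[\,2aX_k-a^2Z_k+\delta m\,\nu_k(a)Z_k\,\big],\qquad b_{u_k'a}=b_{u_ka}+\varepsilon\delta\,\sigma_k(a)Z_k .$$

Put $\tilde X_k(w)=(w_{u_k'}-w_{u_k})/\delta$ and $\tilde Z_k(w)=w_{c_k}$. For $k<L-1$, add delay states for these two forms, and let $X_{k+1},Z_{k+1}$ be their outputs. Finally, add a state $\omega$ with actions $a\in[m]$ and forms $\varepsilon(2a\tilde X_{L-1}-a^2\tilde Z_{L-1})$.

This uses $5L+1$ states. Any further states get one action with zero form. The norms of $X_k,Z_k$ are at most $2$, and the norm of $\tilde X_k$ is $4m^2$. Hence the form of every action has norm at most $9m^3\varepsilon=1/(2N)$. All probabilities are multiples of $\varepsilon^2\delta=1/(648N^2m^8)$.

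*Step 2: the optimal policy.* We show by induction that the solution of (6) satisfies

$$Z_k(w)=[\varepsilon^2\lambda(1-\lambda)]^k,\qquad X_k(w)=\theta_kZ_k(w).$$

This holds for $k=0$. Suppose that it holds for $k$. We have $2a\theta_k-a^2=\theta_k^2-(a-\theta_k)^2$, and both $\delta m\nu_k(a)$ and $\delta(m\nu_k(a)+\sigma_k(a))$ lie in $[0,1/2]$. Thus $\theta_k$ is the unique maximizer at $u_k$ and at $u_k'$. It follows that $\tilde Z_k(w)=\lambda\varepsilon Z_k(w)$ and $\tilde X_k(w)=\theta_{k+1}\tilde Z_k(w)$. Now (8) completes the induction.

At the last state we obtain

$$\Delta_{\omega a}(\lambda)=-\lambda^2\varepsilon^2(a-\theta_L)^2\,[\varepsilon^2\lambda(1-\lambda)]^{L-1}.$$

Since $L-1\le n+1$, Lemma 2.1 shows that a successful scheme must choose $\theta_L$ at $\omega$.

*Step 3: what a call reveals.* Fix the seed. We simulate the solver by *tests* of the form "is $\nu_k(a)=t$?". A successful test *opens* entry $a$ of table $k$ and discloses $\sigma_k(a)$. No test is repeated, and no open entry is tested.

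By (7) and (8), the numbers $X_k(h),Z_k(h)$ are determined by the call alone. At $u_k$ or $u_k'$, the expression maximized in (7) is therefore

$$\alpha_a+\beta\,(\nu_k(a)+\varphi_a).$$

Here $\alpha_a$ and $\beta=\varepsilon\delta mZ_k(h)$ are known, and $\varphi_a\in[0,1]$ equals $0$ at $u_k$ and $\sigma_k(a)/m$ at $u_k'$.

If $\beta=0$, the maximum and the tight set are known. We open the entry of the reported action, using at most $m$ tests.

If $\beta\ne0$, list the pairs $(a,t)$, with $a$ allowed by the call, in nonincreasing order of the key $\alpha_a+\beta t$. Go down the list, testing where necessary, until the first pair with $\nu_k(a)=t$. Let $\kappa$ be its key. Then continue through all pairs with key at least $\kappa-|\beta|$. An action whose true key is below $\kappa-|\beta|$ is strictly worse than the first action found. So the entries of all tight actions are now open, and the maximum and the tight set are known.

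In both cases we also know the form of the reported action. The forms at all states other than the $u_k,u_k'$ do not involve the tables. Hence these data, for all $k$, determine the entire answer, including $x$. Moreover, the work on table $k$ needs no result from another table in the same round. *In each round we therefore treat the tables in the order $L-1,L-2,\dots,0$*, finishing all calls on one table before passing to the next.

For the analysis, we disclose all of $\sigma_k$ as soon as at least $m/2$ entries of table $k$ are open. We call this an *overflow*; the tests continue as before. Given the history at any moment, the unopened values $\nu_k(a)$ are uniform on their untested values, and each $\sigma_k$ is uniform subject to its disclosed values. All these variables are conditionally independent.

In particular, the $j$-th test of an entry succeeds with conditional probability $1/(m-j+1)\ge1/m$. The search for the first true pair thus takes at most $m$ tests on average. The continuation takes at most two tests per action. Counting both states and all calls, the expected number of tests in a table is at most $6mQ$.

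A test with $j\le m/2$ succeeds with probability at most $2/m$. An entry opened by a later test has consumed more than $m/2$ tests. Consequently, for every table,

$$E[\text{number of open entries}]\le\Big(\frac2m+\frac2m\Big)\,6mQ=24Q. \tag{9}$$

*Step 4: progress along the pointers.* Say that *link $k$* is known if the value of $\sigma_k$ at $\theta_k$ has been disclosed. The *frontier* is the least $j$ whose link is not known, or $L$ if all links are known. It is determined by the history.

If $j<L$, then table $j$ has not overflowed, so $\theta_{j+1}$ is conditionally uniform on more than $m/2$ values. The later pointers are its images under permutations that are conditionally independent of it. Hence

$$\Pr\{\theta_k=a\mid\text{history}\}\le2/m,\qquad j<k\le L,\ a\in[m]. \tag{10}$$

Call the opening of entry $a$ in table $k$ *lucky* if $k$ exceeds the current frontier and $a=\theta_k$. By (9) and (10), the expected number of lucky openings is at most $48QL/m$. By (9) and Markov's inequality, the expected number of overflows is also at most $48QL/m$.

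A link becomes known through an overflow, a lucky opening, or an opening in the frontier table. At most one link per round becomes known in the third way. Indeed, the frontier then moves to a higher table, and no higher table is visited again in that round.

If all links are known at the end, there have therefore been at least $L-R$ overflows and lucky openings together. This has probability at most $96QL/((L-R)m)$. Otherwise, by (10), the output at $\omega$ equals $\theta_L$ with conditional probability at most $2/m$. Averaging over the seed finishes the proof. □

**Corollary 5.1** *Let $N\ge6$, $m\ge8$ and $K\ge1$. Consider all completely ergodic models with $N$ states, at most $m$ actions per state and common denominator $648N^2m^8$. The least number of rounds in which a randomized scheme with $K$ calls per round can succeed on each of them with probability at least $1/2$ is*

$$\Theta\big(\min\{n+2,\;N,\;\lceil m/K\rceil\}\big),$$

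*with absolute constants.*

PROOF: Theorem 3.1 and Proposition 3.1(ii) give the upper bound. For the lower bound take $L=\min\{n+2,\lfloor(N-1)/5\rfloor\}$, which is at least $\min\{n+2,N\}/10$. If the scheme uses $R\le L/2$ rounds, Theorem 5.1 gives $1/2\le1/4+192KR/m$. Hence $768R\ge\lceil m/K\rceil$. □

**Remark 5.1** *By Step 2, each model of Theorem 5.1 has the same unique optimal policy for every $\lambda\in(0,1)$. One discounted program with $\lambda=1/2$ would solve it. The difficulty is therefore caused neither by slow mixing nor by a Blackwell discount factor close to one.*

## 6. THE METHODS THAT READ THE TRANSITION LAW

A method that knows $p$ and has unlimited computing power needs no solver. One can still ask whether the solver could do all the sequential work. The average reward problem is itself P-complete [15], so P-hardness of Blackwell optimality alone does not exclude this. The next theorem does, unless P = NC. Here NC means polylogarithmic parallel time with polynomially many processors.

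**Theorem 6.1** *There is a class of completely ergodic rational models, with at most two actions per state, on which*

*(i) every call with rational rewards can be answered in NC, and*

*(ii) deciding whether a Blackwell optimal policy uses a given action is P-hard under logarithmic space reductions.*

PROOF: Evaluation of a topologically ordered circuit of two-input NAND gates is P-complete [8]. By inserting identity gates, arrange the circuit in layers $0,\dots,T$. Layer $0$ holds the input bits, each gate reads only the preceding layer, and the output gate is in layer $T$.

Take states $0$ and $1$ as in Section 5, and let all other rewards be zero. Put $\varepsilon=1/(8N)$, where $N$ is the total number of states. Let $Z_0(w)=w_1$, and let $X_s=\mathrm{bit}(s)Z_0$ for each input $s$. For layer $k+1$ introduce the following states:

- for a NAND gate $s$ with inputs $s',s''$, a state $s$ with two actions, of forms $\varepsilon(Z_k-X_{s'})$ and $\varepsilon(Z_k-X_{s''})$;
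- for an identity gate $s$ with input $s'$, a state $s$ with the single form $\varepsilon X_{s'}$;
- a state $c_k$ with the single form $\varepsilon Z_k$.

Add delay states for the coordinate forms $w_s$ and $w_{c_k}$, and denote their outputs by $X_s$ and $Z_{k+1}$. A last state $\omega$ has two actions, of forms $\varepsilon X_{\rm out}$ and $\varepsilon(Z_T-X_{\rm out})$. The forms of all actions have norm at most $4\varepsilon=1/(2N)$, and the construction takes logarithmic space.

Since $\max\{1-x,1-y\}$ is the NAND of the bits $x,y$, equations (6) and (8) give, by induction, $Z_k(w)>0$ and $X_s(w)=\mathrm{bit}(s)Z_k(w)$ throughout layer $k$. For every $\lambda\in(0,1)$, the optimal action at $\omega$ is thus unique, and it is the first one exactly when the circuit outputs $1$. This proves (ii).

In a call, (7) and (8) give every $X_s(h)$ and $Z_k(h)$ directly from $q$. Equation (7) then gives $h$ simultaneously at all gate states, all $c_k$ and $\omega$, and afterwards at all delay states. This also yields $g$ and the tight sets. Finally, $x$ is obtained from a nonsingular rational linear system, which can be solved in NC [4]. This proves (i). □

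**Corollary 6.1** *Suppose that a deterministic method is given $p$, makes polynomially many calls of polynomial bit length in polylogarithmically many rounds, and computes the calls of each round and its output by uniform NC algorithms. If it finds a Blackwell optimal policy of every completely ergodic rational model, then P = NC.*

PROOF: On the class of Theorem 6.1, replace the solver by the algorithm of part (i). The whole method is then in NC, and it decides the problem of part (ii). □

## 7. CONCLUSIONS

Viewed as a black-box reduction to average optimality, the algorithm of [2] can be shortened by exactly one program for Blackwell optimality, and not at all for orders $n\le N-3$. Parallel calls and randomization do not reduce the worst-case depth, as long as the number of calls is bounded by a function of the number of states. For the models of bounded precision in Corollary 5.1, the trade-off between depth and calls per round is determined up to a constant factor.

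Two questions remain open. For randomized schemes on models of polynomial size, our lower bound is about $N/5$ rounds, against the upper bound $N-1$. Also, when the solver returns all slacks, we have proved the exact number of calls only for deterministic schemes.
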